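# Size lower bounds for the linear programs of doubleline addressing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive matrix OLED display lasts longer if pairs of rows are driven together. Karrenbauer expressed the shortest fractional addressing time of an $n\times m$ image by a linear program with $\Theta(mn^2)$ inequalities and found it too large for real displays. We show that for $m\ge n$ this size is optimal up to a constant factor among all linear programs in which the real-valued image enters linearly. This remains true if the addressing time need only be approximated within a fixed factor below $3/2$. Every fixed factor below $2$ still requires $\Omega(mn^2/\log^4 n)$ inequalities, whereas $2mn$ suffice for the factor $2$. Corresponding bounds hold for every graph of admissible doublelines with maximum degree at most $m$. We also consider programs tailored to one image. For large $n$ and every $m\le 2^{\sqrt n/2000}$, there is a black/white image whose polyhedron of row-timings has extension complexity $\Theta(mn^2)$. No complexity assumption is used.

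## 1 Introduction

A passive matrix OLED display has one switch for each of its $n$ rows and $m$ columns. It shows an image as a rapid sequence of *subframes*, which the eye adds up. A shorter sequence permits a lower current, and this extends the life of the diodes. In *Distributed Doubleline Addressing* (DDA), a subframe lights either one row, or two rows with the same pattern. For instance,

$$\begin{pmatrix}1&0\\0&1\\1&1\end{pmatrix}=\begin{pmatrix}1&0\\0&0\\1&0\end{pmatrix}+\begin{pmatrix}0&0\\0&1\\0&1\end{pmatrix}$$

takes two units of time instead of three.

Karrenbauer [1] gave a concise linear program for the fractional version of this problem. It has a variable for every column and every pair of rows. For a display with $120$ rows and $480$ columns, these are about $3.5$ million variables, and a solver did not finish within $300$ hours. He also observed that the row maxima alone determine the optimum up to a factor of $2$. We ask what lies between these extremes. Could other auxiliary variables give a much smaller program, perhaps at the price of a moderate error?

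### Previous Work

Eisenbrand et al. [2, 3] studied the addressing of consecutive lines. For DDA, Karrenbauer [1] proved that the integer problem is hard to approximate within $261/260$. He also described the polyhedron of feasible row-timings by exponentially many inequalities, and proposed to save variables by bounding the bandwidth. We know of no earlier lower bound on the size of formulations for DDA.

The concise program is an instance of Balas' formulation for a union of polytopes [4], here a union of cubes. Conforti, Di Summa and Faenza [5] showed that, for two polytopes, its number of additional variables has the best possible order among formulations of polynomial size. Our concern is the number of inequalities.

Lower bounds on this number go back to Yannakakis [6]. They have been developed for exact formulations [7, 8] and for approximate ones [9, 10]. That work aims at superpolynomial bounds and can afford a loss in the exponent. For example, the transfer theorem of Chan et al. [10] turns $d$ rounds of Sherali–Adams into size $n^{d/2}$. Kwan, Sauermann and Zhao [11] found low-dimensional polytopes whose extension complexity is nearly linear in their number of vertices.

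The closest polynomial bound is the near-cubic one of Pelleriti and Pokutta [12] for the spanning tree polytope. Flows from a root to the other nodes can be encoded by columns of an image, so their bound carries over to row-timings when $m$ is of order $n$. In general, one cannot simply add up bounds for single columns: extension complexity is not even additive for Cartesian products [13].

### Contributions of this paper

We first consider programs that depend only on the display and receive the real-valued image through their right-hand side. Let $E$ be the set of admissible single- and doublelines, and suppose that no row has more than $m$ partners. We prove that the minimum size is $\Theta(m|E|)$, both for the exact value and for every fixed approximation factor below $3/2$. For fixed factors below $2$, the bound holds up to a polylogarithmic factor. Thus, for the complete graph and $m\ge n$, the size jumps from $\Theta(mn)$ to $mn^{2-o(1)}$ exactly at the factor $2$ obtained in [1].

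We then allow the program to depend arbitrarily on the image, and require it to describe the feasible row-timings exactly. For large $n$, the worst-case size is again $\Theta(mn^2)$, for every number of columns from $1$ to $2^{\sqrt n/2000}$.

## 2 Linear Programming Formulations

Let $G=(V,E)$ be a graph on the $n\ge2$ rows, with a self-loop at every node. Its edges are the admissible lines. We write $\Delta$ and $\chi$ for its maximum degree and chromatic number, ignoring the self-loops. Logarithms are binary.

The *fractional addressing time* of a real $n\times m$ matrix $R=(r_{ij})$ is

$$
\begin{aligned}
\tau(R)=\min\ &\sum_{e\in E}u(e)\\
\text{s.t. }&\sum_{e\ni i}f_j(e)=r_{ij}&&\text{for all }i,j,\\
&0\le f_j(e)\le u(e)&&\text{for all }e,j.
\end{aligned}\tag{1}
$$

A self-loop counts once in the equations, and $\tau(R)=\infty$ if $R$ has a negative entry. A *subframe* is a matrix in which the rows of one edge carry a common $0/1$ vector and all other rows are zero.

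**Definition 1 ($\alpha$-formulation).** Let $Q$ be a polyhedron in the variables $R$ and $x=(x_0,x_1,\dots)$, and let $\operatorname{val}(R)=\inf\{x_0:(R,x)\in Q\}$. For $\alpha\ge1$, we call $Q$ an *$\alpha$-formulation* if

- $\operatorname{val}(R)\le1$ for every subframe $R$, and
- $\operatorname{val}(R)\ge\tau(R)/\alpha$ for every real matrix $R$.

Its *size* is its number of inequalities. Equations and variables are not counted.

This covers every program with $\tau/\alpha\le\operatorname{val}\le\tau$. It also covers relaxations of the integer problem that are stronger than (1). If the second condition is known only on $[0,1]^{n\times m}$, adding the $2mn$ bounds $0\le r_{ij}\le1$ yields an $\alpha$-formulation.

Program (1) is a $1$-formulation of size $2m|E|$. Following [1, Section 3.1], minimizing $\frac12\sum_{i=1}^n x_i$ subject to $0\le r_{ij}\le x_i$ gives a $2$-formulation of size $2mn$. Indeed, a subframe has value at most $1$, and row-by-row addressing takes time at most $\sum_{i=1}^n x_i$.

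Both of our theorems use the following form of Yannakakis' argument [6].

**Lemma 1.** *Let $Q$ be a nonempty polyhedron with $s$ inequalities. Evaluate finitely many affine functions that are nonnegative on $Q$ at finitely many points of $Q$. The resulting matrix is a sum of $s+1$ nonnegative matrices of rank at most one.*

*Proof.* By Farkas' lemma, each function agrees on $Q$ with a nonnegative combination of the $s$ slacks and the constant $1$. Each of these gives one summand. □

## 3 Lower Bounds for the Addressing Time

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every graph $G$ as above and every $m\ge\Delta$, every $\alpha$-formulation has size at least*

$$
\text{(a)}\quad c\,(3/2-\alpha)^2\,m|E|\quad\text{if }\alpha<3/2,
\qquad\qquad
\text{(b)}\quad c\,(2-\alpha)^2\,\frac{m|E|}{\log^4(\chi+1)}\quad\text{if }\alpha<2.
$$

We plant a small dual solution of (1) in random columns and study low-degree Fourier coefficients, in the spirit of [10]. The dual solution encodes the CHSH inequality [14]: for four signs,

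$$(\sigma+\sigma')Z+(\sigma'-\sigma)Z'\le2,$$

whereas bounding the four products separately gives only $4$. The signs $\sigma,\sigma'$ will belong to rows and $Z,Z'$ to columns. Roughly speaking, an inequality of the formulation helps to improve on $4$ only if it is correlated with three of these signs at once, and it can be so for only a few triples.

### 3.1 A Family of Dual Solutions

A *layout* with integer parameters $t\ge h\ge1$ and $w\ge1$ consists of the following.

- Two disjoint sets of rows $V_1,V_2$. The set $E'$ of edges between them is nonempty.
- Two disjoint sets $\Lambda_1,\Lambda_2$ of *slots*, which are pairwise disjoint sets of columns. A *wide* slot $\lambda$ has $2w$ columns, named $(\lambda,a,\pm1)$ for $a\in[w]$. A *narrow* slot has the two columns $(\lambda,1,\pm1)$.
- For each row $i\in V_\nu$, a set $S_i\subseteq\Lambda_\nu$ of $t$ slots, exactly $h$ of which are wide. Distinct adjacent rows on the same side share at most $t/2$ slots.

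The last condition will neutralize the edges inside $V_1$ and $V_2$. Gadgets with a similar purpose occur in reductions for the closest pair problem [15].

**Lemma 2.** *Suppose that a layout exists and that $\alpha=1+h/t-\varepsilon$ with $\varepsilon>0$. Then the size $s$ of every $\alpha$-formulation satisfies*

$$s+2\ \ge\ \frac{\varepsilon^2\,|E'|\,w^2}{72\,h\,(w+h\Delta)}.$$

We prove this in the present and the next subsection. Choose a pointer $p_\lambda\in[w]$ for each wide slot and a sign $\sigma_i$ for each row. Put $\sigma_i^\lambda=\sigma_i$ if $\lambda$ is wide. If $\lambda$ is narrow, put $\sigma_i^\lambda=1$ and $p_\lambda=1$. Define the $n\times m$ matrix $y=y^{p,\sigma}$ by the following table, with all other entries zero.

| Row | Slot | Nonzero entries |
|---|---|---|
| $i\in V_\nu$ | $\lambda\in S_i$ | $+1$ in column $(\lambda,p_\lambda,\sigma_i^\lambda)$ |
| $i\in V_\nu$ | $\lambda\in\Lambda_\nu\setminus S_i$ | $-1$ in every column of $\lambda$ |
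| $i\in V_1$ | $\lambda\in\Lambda_2$ | $-1$ in column $(\lambda,p_\lambda,\sigma_i^\lambda)$ |
| $i\in V_2$ | $\lambda\in\Lambda_1$ | $-1$ in column $(\lambda,p_\lambda,-\sigma_i^\lambda)$ |

We claim that

$$\sum_{j=1}^m\max\Big\{0,\sum_{i\in e}y_{ij}\Big\}\le t\qquad\text{for all }e\in E.\tag{2}$$

A row has at most $t$ positive entries. This settles the self-loops and the edges with an end outside $V_1\cup V_2$. If both ends lie on the same side, all positive entries outside their common slots are cancelled, so the sum is at most $2\cdot t/2$.

Finally, let $e=ik$ with $i\in V_1$ and $k\in V_2$. The positive entry in a slot $\lambda\in S_i$ survives exactly if $\sigma_i^\lambda=\sigma_k^\lambda$. The one in a slot $\lambda\in S_k$ survives exactly if $\sigma_i^\lambda\ne\sigma_k^\lambda$. Thus $h$ entries survive in wide slots and $t-h$ in narrow slots. This proves (2).

For every feasible solution of (1), it follows that

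$$\langle y,R\rangle=\sum_{e,j}f_j(e)\sum_{i\in e}y_{ij}\le t\sum_e u(e).$$

Hence $\langle y,R\rangle\le t\,\tau(R)$. If $Q$ is an $\alpha$-formulation, the inequality $\langle y,R\rangle\le\alpha t$ is therefore valid on $Q'=Q\cap\{x_0\le1\}$.

Next we choose the subframes. Take an edge $e=ik\in E'$ with $i\in V_1$, and a sign $Z(\lambda,a)$ for each wide slot $\lambda$ and each $a\in[w]$. Put $Z(\lambda,1)=1$ for narrow slots. The subframe $R^{e,Z}$ lights the rows $i$ and $k$ exactly in the columns $(\lambda,a,Z(\lambda,a))$ with $\lambda\in S_i\cup S_k$. Like every subframe, it extends to a point of $Q'$.

Write $Z_\lambda=Z(\lambda,p_\lambda)$. A slot in $S_i$ contributes $(\sigma_i^\lambda+\sigma_k^\lambda)Z_\lambda/2$ to $\langle y,R^{e,Z}\rangle$, and a slot in $S_k$ contributes $(\sigma_k^\lambda-\sigma_i^\lambda)Z_\lambda/2$. The inner product thus equals $t-h+\Xi/2$, where

$$\Xi=(\sigma_i+\sigma_k)\sum_{\lambda\in S_i\text{ wide}}Z_\lambda\ +\ (\sigma_k-\sigma_i)\sum_{\lambda\in S_k\text{ wide}}Z_\lambda .$$

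Since $|\Xi|\le2h$, the matrix

$$M(e,Z;\,p,\sigma)=\alpha t-\langle y^{p,\sigma},R^{e,Z}\rangle=2h-\varepsilon t-\Xi/2$$

has entries in $[0,3h]$. Apply Lemma 1 to $Q'$. Each summand is bounded by $M$, so $M$ is a sum of $s+2$ terms of the form

$$3h\cdot A(e,Z)\,B(p,\sigma)\qquad\text{with }0\le A,B\le1.\tag{3}$$

### 3.2 Counting the Terms

We use the hyperplane separation method, as in [8]. Let $e,Z,p,\sigma$ be independent and uniform, and put

$$W=-\Xi-1-\varepsilon/4.$$

We have $\mathbb E\,\Xi=0$ and $\mathbb E\,\Xi^2=4h$. Since $t\ge h$, this gives

$$\mathbb E[WM]=2h-(1+\varepsilon/4)(2h-\varepsilon t)\ge\varepsilon h/2.\tag{4}$$

To show that each term (3) contributes little to (4), we need a standard estimate.

**Lemma 3.** *Let $g:\{\pm1\}^N\to[0,1]$ have mean $\mu$. Define its bias at coordinate $v$ as $\beta_v=|\mathbb E[g(z)z_v]|/\mu\in[0,1]$, or as $0$ if $\mu=0$. Then*

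$$\mu^2\sum_v\beta_v^2\le\mu\qquad\text{and}\qquad\mu^2\Big(\sum_v\beta_v^2\Big)^2\le3\mu.$$

*Proof.* Let $L(z)=\sum_v\mathbb E[gz_v]\,z_v$ and $\omega=\mu^2\sum_v\beta_v^2$. Then $\mathbb E[gL]=\mathbb E L^2=\omega$, and expanding the fourth power gives $\mathbb E L^4\le3\omega^2$. The inequalities of Cauchy–Schwarz and Hölder yield $\omega\le(\mu\omega)^{1/2}$ and $\omega\le\mu^{3/4}(3\omega^2)^{1/4}$. Hence $\omega\le\mu$ and $\omega^2\le3\mu^3$. □

Fix one term (3). Let $A_e$ be the mean of $A(e,\cdot)$ and $B_p$ the mean of $B(p,\cdot)$. Let $\bar A$ and $\bar B$ be the overall means.

Given $e=ik$ and $p$, let $\gamma_i,\gamma_k$ be the biases of $B(p,\cdot)$ at $i$ and $k$. For each of the $2h$ wide slots $\lambda\in S_i\cup S_k$, let $\varphi_\lambda$ be the bias of $A(e,\cdot)$ at $(\lambda,p_\lambda)$. Put

$$\Phi=\sum_\lambda\varphi_\lambda,\qquad\Psi=\sum_{\lambda<\lambda'}\varphi_\lambda\varphi_{\lambda'}.$$

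As $Z$ and $\sigma$ are independent,

$$\big|\mathbb E[\Xi AB\mid e,p]\big|\le A_eB_p\,(\gamma_i+\gamma_k)\,\Phi.\tag{5}$$

Bonferroni's inequality gives $\Phi-\Psi\le1-\prod_\lambda(1-\varphi_\lambda)\le1$. Moreover, $\gamma_i+\gamma_k-\gamma_i\gamma_k\in[0,1]$. Therefore

$$(\gamma_i+\gamma_k)\Phi=\gamma_i\gamma_k\Phi+(\gamma_i+\gamma_k-\gamma_i\gamma_k)\Phi\ \le\ 1+\gamma_i\gamma_k\Phi+(\gamma_i+\gamma_k)\Psi.\tag{6}$$

We bound the last two summands by second moments. Cauchy–Schwarz gives $\Phi^2\le2h\sum_\lambda\varphi_\lambda^2$ and $\Psi^2\le2h^2\sum_{\lambda<\lambda'}\varphi_\lambda^2\varphi_{\lambda'}^2$. Fix $e$ and average over the independent pointers. By Lemma 3,

$$\mathbb E_p[A_e^2\Phi^2]\le\frac{2hA_e}{w},\qquad\mathbb E_p[A_e^2\Psi^2]\le\frac{3h^2A_e}{w^2}.$$

Now fix $p$ and average over $e$. Each pair of rows occurs at most once in $E'$, and each row at most $\Delta$ times. Again by Lemma 3,

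$$\mathbb E_e[B_p^2\gamma_i^2\gamma_k^2]\le\frac{3B_p}{|E'|},\qquad\mathbb E_e[B_p^2(\gamma_i+\gamma_k)^2]\le\frac{2\Delta B_p}{|E'|}.$$

Cauchy–Schwarz over the pair $(e,p)$ then shows that

$$\mathbb E[A_e\Phi\cdot B_p\gamma_i\gamma_k]\le\sqrt{\frac{6h\bar A\bar B}{w|E'|}},\qquad
\mathbb E[A_e\Psi\cdot B_p(\gamma_i+\gamma_k)]\le\sqrt{\frac{6h^2\Delta\bar A\bar B}{w^2|E'|}}.$$

The sum of these two bounds is at most $\sqrt{12D\bar A\bar B}$, where $D=h(w+h\Delta)/(w^2|E'|)$. Since $\mathbb E[AB]=\mathbb E[A_eB_p]=\bar A\bar B$, inequalities (5) and (6) give

$$\mathbb E[WAB]\le\sqrt{12D\bar A\bar B}-\frac\varepsilon4\bar A\bar B\le\frac{12D}{\varepsilon}.$$

The last step maximizes a quadratic in $\sqrt{\bar A\bar B}$. Summing over all terms (3) and comparing with (4), we obtain

$$\varepsilon h/2\le(s+2)\cdot3h\cdot12D/\varepsilon.$$

This proves Lemma 2. □

### 3.3 Choosing the Layout

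*Proof of Theorem 1.* The functions $r_{ij}$ are nonnegative on $Q$. At the subframes with a single lit pixel, they form an identity matrix. Lemma 1 therefore gives $s+1\ge mn$, and in particular $s\ge1$. This accounts for the $n$ self-loops in $|E|$. It also proves the theorem whenever $\Delta$ is bounded by an absolute constant.

It remains to prove both bounds for large $\Delta$, with $E$ replaced by the set $E_0$ of non-loop edges.

(a) Let $w=\lfloor m/8\rfloor\ge m/15$. Since $\Delta\le m$, we can properly color $G$ from a palette of $m+1$ colors. Pick two disjoint sets of $w$ colors at random, and let $V_1,V_2$ be the rows with these colors. An edge of $E_0$ joins $V_1$ to $V_2$ with probability $2w^2/(m(m+1))\ge1/225$. Fix a choice with $|E'|\ge|E_0|/225$.

Give each side one wide slot, and one narrow slot for each of its colors. This takes $8w\le m$ columns. Let $S_i$ consist of the wide slot of the side of $i$ and the narrow slot of its color. Adjacent rows on the same side share exactly one slot, so we have a layout with $t=2$ and $h=1$. Lemma 2 with $\varepsilon=3/2-\alpha$ gives $s+2=\Omega(\varepsilon^2m|E_0|)$.

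(b) Let $t=h=\lceil\log(\chi+1)\rceil$. A word in $[16]^t$ agrees in more than $t/2$ positions with at most $2^t16^{t/2}=8^t$ words. A greedy choice thus yields $2^t\ge\chi$ words, any two of which agree in at most $t/2$ positions. Assign distinct such words to the classes of a proper $\chi$-coloring. Let $V_1,V_2$ be a cut with $|E'|\ge|E_0|/2$.

Give each side $16t$ wide slots, one for each position and letter. Let $S_i$ consist of the slots on the side of $i$ that are selected by its word. This is a layout for $w=\lfloor m/(64t)\rfloor$. Since $\chi\le\Delta+1$ and $\Delta$ is large, we have $m\ge\Delta\ge64t$, and hence $w\ge m/(128t)$. Lemma 2 with $\varepsilon=2-\alpha$ gives $s+2=\Omega(\varepsilon^2m|E_0|/t^4)$. □

## 4 The Polyhedron of Row-Timings

The second formulation in [1] fixes the image and eliminates the variables $f_j$. Let $G$ be complete, and let $P(R)$ be the set of all $u$ that extend to a feasible solution of (1). Its *extension complexity* is the least number of inequalities of a polyhedron that projects onto it. This polyhedron may depend on $R$ in any way. Program (1) gives the upper bound $O(mn^2)$.

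**Theorem 2.** *For all sufficiently large $n$ and all $1\le m\le2^{\sqrt n/2000}$, there is an image $R\in\{0,1\}^{n\times m}$ such that $P(R)$ has extension complexity $\Omega(mn^2)$, with an absolute implied constant.*

We use the inequalities of [1, Theorem 1]. For a column $j$ and disjoint sets of rows $X,Y$, they read

$$2u(E[X])+u(\delta(X)\setminus\delta(Y))\ge r_j(X)-r_j(Y).\tag{7}$$

Here $r_j(X)=\sum_{i\in X}r_{ij}$. The set $E[X]$ consists of the non-loop edges inside $X$, and $\delta(X)$ consists of the edges leaving $X$ and the self-loops in $X$. Validity follows from $r_j(X)=2f_j(E[X])+f_j(\delta(X))$ and $f_j(\delta(X)\cap\delta(Y))\le r_j(Y)$.

The columns of our image come from an expanding set family, obtained by the usual random choice.

**Lemma 4.** *If $m\le2^{d-2}$, there are $d$-element subsets $C_1,\dots,C_m$ of a set $K$ of size $256d^2$ such that any $t\le d$ of them cover at least $3td/4$ elements.*

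*Proof.* Split $K$ into $d$ blocks of size $256d$, and let each set pick an independent uniform element from each block. Consider the $td$ choices made by $t\le d$ given sets. Each choice repeats an earlier one with conditional probability at most $1/256$. So at least $td/4$ repetitions occur with probability at most $2^{td}256^{-td/4}=2^{-td}$. The total failure probability is at most $\sum_{t\ge1}(m2^{-d})^t<1$. □

### 4.1 The Image and Its Timings

Let $d=\lfloor\sqrt n/40\rfloor$ and $q=\lfloor n/6\rfloor$. Then $m\le2^{d/25}$, so Lemma 4 applies. Take $K$ disjoint from $[q]$, and create three rows $x_v,y_v,z_v$ for each $v\in[q]\cup K$.

- For $v\in[q]$, these rows are lit in every column.
- For $v\in K$, they are lit in column $j$ exactly if $v\in C_j$.

We have used $3q+768d^2\le n$ rows. The remaining rows are black.

For distinct $a,b\in[q]$ and $H\subseteq K$, define a timing $u=u^{a,b,H}$. It has value $1$ on all edges $x_vy_v$, on the edge $z_ay_a$, and on the self-loops at $z_v$ for $v\ne a$. It has value $1/d$ on

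- the edge $x_ay_b$,
- the edges $x_az_\kappa$ for $\kappa\in K\setminus H$,
- the edges $x_bz_\kappa$ and $x_ay_\kappa$ for $\kappa\in H$,
- the edges $x_\kappa z_{\kappa'}$ for distinct $\kappa,\kappa'\in H$.

It is zero elsewhere.

We check that $u\in P(R)$. Fix a column $j$ and let $\ell_j=|C_j\cap H|$. Start with the value $1$ on $z_ay_a$, and on $x_vy_v$ and the self-loop at $z_v$ for each $v\in([q]\setminus\{a\})\cup C_j$. This serves every lit row except $x_a$. For each $\kappa\in C_j$, augment by $1/d$ along the alternating path

$$
\begin{array}{ll}
x_a,\ z_\kappa&\text{if }\kappa\notin H,\\
x_a,\ y_b,\ x_b,\ z_\kappa&\text{if }\kappa\in H\text{ and }\ell_j=1,\\
x_a,\ y_\kappa,\ x_\kappa,\ z_{\kappa'}&\text{if }\kappa\in H\text{ and }\ell_j\ge2,
\end{array}
$$

and decrease the self-loop at its last node by $1/d$. In the third case, $\kappa'$ is the successor of $\kappa$ in a cyclic order of $C_j\cap H$. No edge is changed twice, and $x_a$ receives a total of $1$. So $u$ is feasible for column $j$.

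For a column $j$ and a set $U\subseteq[q]$, consider (7) with

$$
\begin{aligned}
X&=\{x_v:v\in U\cup C_j\}\cup\{z_v:v\in U\},\\
Y&=\{y_v:v\in U\cup C_j\}\cup\{\text{rows that are dark in column }j\}.
\end{aligned}
$$

The right-hand side is $|U|$. Let $\xi_a,\xi_b\in\{0,1\}$ indicate whether $a,b\in U$. At $u^{a,b,H}$, the left-hand side is

$$|U|-\xi_a+\frac1d\Big(\xi_a(1-\xi_b)+(d-\ell_j)\xi_a+\ell_j\xi_b+\ell_j(\ell_j-1)\Big).$$

The part $|U|-\xi_a$ comes from the self-loops. The four summands in parentheses come from the edges $x_ay_b$, $x_az_\kappa$, $x_bz_\kappa$ and $x_\kappa z_{\kappa'}$, respectively. Every other edge of positive value that meets $X$ also meets $Y$. Hence $d$ times the slack equals

$$\xi_a(1-\xi_b)+\ell_j(\xi_b-\xi_a)+\ell_j(\ell_j-1).\tag{8}$$

If $\ell_j=0$, this is positive exactly when $a\in U$ and $b\notin U$. If $\ell_j=1$, it is positive exactly when $b\in U$ and $a\notin U$. The use of a quadratic in an intersection size comes from the unique disjointness matrix of [7].

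### 4.2 Covering the Positive Slacks

A *rectangle* is a product of a set of pairs $(j,U)$ and a set of triples $(a,b,H)$ on which (8) is positive. By Lemma 1, an extension with $s$ inequalities yields $s+1$ rectangles that cover all positive entries.

Choose $j$, $U$ and the ordered pair $(a,b)$ independently and uniformly. Put each element of $K$ into $H$ independently with probability $1/d$, a density suggested by the product distribution for disjointness in [16]. The event

$$\ell_j=0,\qquad a\in U,\qquad b\notin U\tag{9}$$

consists of positive entries and has probability $(1-1/d)^d/4\ge1/16$. Theorem 2 therefore follows from the next lemma.

**Lemma 5.** *The part of the event (9) that lies in any one rectangle has probability $O(1/(mq^2))$.*

*Proof.* Let $J$ be the set of columns that occur in the rectangle. For $j\in J$, let $\mu_j$ be the fraction of sets $U$ for which $(j,U)$ occurs. Let $I_j$ be the intersection of these sets, and $O_j$ the intersection of their complements. The sets $I_j$ and $O_j$ are disjoint, and $\mu_j\le2^{-|I_j|-|O_j|}$. Thus

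$$\mu_j\,|I_j|\,|O_j|\le1/4.\tag{10}$$

Let $N(H)$ be the set of pairs $(a,b)$ for which $(a,b,H)$ occurs. By (8), every $j\in J$ satisfies

$$\ell_j=0\ \Rightarrow\ N(H)\subseteq I_j\times O_j,\qquad\ell_j=1\ \Rightarrow\ N(H)\subseteq O_j\times I_j.\tag{11}$$

The probability in question is $\mathbb E[F(H)]/(mq(q-1))$, where

$$F(H)=|N(H)|\sum_{j\in J:\ \ell_j=0}\mu_j.$$

We show that $\mathbb E[F(H)]=O(1)$ by revealing $H$ gradually.

Go through $J$ in order of nonincreasing $\mu_j$. Skip $j$ if some element of $C_j$ is already known to lie in $H$. Otherwise *inspect* $j$, that is, reveal for every element of $C_j$ whether it lies in $H$. Let $T\le m$ be the number of inspections. Every $j\in J$ with $\ell_j=0$ is inspected.

Let $j_0$ be the first inspected column with $\ell_{j_0}\le1$. If there is none, then $F(H)=0$. Otherwise, right after this inspection, draw a pair $\pi$ uniformly from the product set that (11) gives for $j_0$. If that set is empty, take any pair. Let $\mathcal E$ be the event that $\pi$ is drawn and belongs to $N(H)$. By the choice of the order and by (10),

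$$F(H)\le T\mu_{j_0}|N(H)|\le\tfrac14\,T\,\Pr[\mathcal E\mid H].$$

Consequently,

$$\mathbb E[F(H)]\le\frac14\sum_{t=1}^m\Pr[\mathcal E\text{ and }T\ge t].\tag{12}$$

Call an inspection *fresh* if it reveals at least $d/2$ new elements. For $t\le\min\{T,d\}$, the first $t$ inspections reveal at least $3td/4$ elements by Lemma 4. So at least $t/2$ of them are fresh. Suppose that a fresh inspection of $j$ reveals $k$ new elements. The other elements of $C_j$ are known to lie outside $H$. Conditionally on the past, we therefore have

$$\Pr[\ell_j=0]=(1-1/d)^k\ge\tfrac14,\qquad\Pr[\ell_j=1]=\tfrac kd(1-1/d)^{k-1}\ge\tfrac18.$$

Before each inspection, declare one value of $\ell_j$ *critical*. This value is $1$ if $\pi$ has already been drawn and lies in $I_j\times O_j$, and it is $0$ otherwise. A critical value that occurs before $\pi$ is drawn causes $\pi$ to be drawn. One that occurs afterwards implies $\pi\notin N(H)$, by (11). Hence at most one critical value occurs in the event $\mathcal E$.

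Among the first $\min\{t,T\}$ inspections, let $\nu_t$ count the fresh ones and $\eta_t$ those with a critical value. A fresh inspection has its critical value with conditional probability at least $1/8$. Thus $2^{-\eta_t}(16/15)^{\nu_t}$ is a supermartingale with initial value $1$. Markov's inequality gives

$$\Pr[\mathcal E\text{ and }T\ge t]\le2\,(15/16)^{t/2}\qquad\text{for }t\le d.$$

For $t>d$, we use the bound for $t=d$. The sum in (12) is then at most

$$\sum_{t\ge1}2\,(15/16)^{t/2}+2m\,(15/16)^{d/2}=O(1),$$

because $m\le2^{d/25}\le(16/15)^{d/2}$. □

## 5 Consequences for Bounded Bandwidth

The remedy proposed in [1] is to pair only rows at distance at most $b$, where $1\le b<n$. The resulting graph has $\Theta(nb)$ edges, maximum degree at most $2b$, and chromatic number $b+1$. Theorem 1 shows that this restriction does not open the way to any further saving in the order of the exact formulation.

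**Corollary 1.** *For bandwidth $b$ and $m\ge\min\{2b,n-1\}$, the minimum size of an $\alpha$-formulation is $\Theta(mnb)$ for each fixed $\alpha<3/2$, and $\Omega(mnb/\log^4(b+2))$ for each fixed $\alpha<2$. It is $\Theta(mn)$ for $\alpha\ge2$.*

The case $b=n-1$ is unrestricted DDA. If instead the doublelines form a bipartite graph with $\Delta\le m$, for example by joining the upper half of the display to the lower half, the logarithm disappears. The minimum size is then $\Theta(m|E|)$ for every fixed $\alpha<2$.

Two questions remain open. The first is whether the logarithmic factor can be removed for complete graphs and $3/2\le\alpha<2$. The second is how far the condition $m\ge\Delta$ in Theorem 1 can be relaxed. Finally, our bounds are asymptotic and concern explicit linear programs only. They do not limit methods that generate inequalities on demand, such as the separation routine of [1].
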